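# A Short Proof of the Convergence of Reinforcement Learning in the Continuous Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Munos (2000) states that a *reinforcement learning* (RL) algorithm converges to the value function of a continuous control problem if its updates are "weakly" contracting with respect to a convergent approximation scheme. We prove it in one paragraph, with the optimal asymptotic error, by observing that the part of the error above an explicit level contracts in the ordinary sense. The deeper ingredient of the original argument is the convergence of monotone and consistent schemes, which rests there on a quoted strong comparison principle for viscosity solutions. We prove this ingredient in full as well. The comparison principle follows from a doubling of variables in which the *penalization scale is one of the maximized variables*. No result on viscosity solutions or asynchronous iterations is assumed.

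**Keywords:** reinforcement learning, optimal control, viscosity solutions, comparison principle, asynchronous iterations

## 1. Introduction

An RL algorithm for a problem in continuous time and space computes values $V_n^\delta$ on a grid of resolution $\delta$, from imperfect data. Theorem 6 of Munos (2000) shows that these values approach the value function $V$ as $n\to\infty$ and then $\delta\downarrow0$. Two errors are involved.

The first is the **learning error**, between $V_n^\delta$ and the solution $V^\delta$ of the discretized problem. Munos controls it with two lemmas, which distinguish errors above and below a tolerance and extract an additive decrease. Here we subtract a constant from the error, after which the classical argument for exact asynchronous contractions (see Bertsekas, 1983) applies. Bounds of the resulting type are well known for approximate value iteration (Bertsekas & Tsitsiklis, 1996) and perturbed asynchronous iterations (Spiteri, Miellou, & El Baz, 2002; Bernstein & Dall'Anese, 2018). The gain in this part is economy: there is no case distinction on the size of the error, no recursion to unroll, and no preliminary bound on the iterates or on the time between updates.

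The second is the **discretization error**, between $V^\delta$ and $V$. Formally, the main theorem assumes that it tends to zero. This assumption is supplied by Theorem 5 of the same paper and carries most of the difficulty, so we prove that theorem too. The usual method, due to Barles and Perthame (1988) and Barles and Souganidis (1991), reduces it to a comparison principle for *discontinuous* sub- and super-solutions. Munos quotes this principle from Barles and Perthame (1990). Recent convergence analyses also take such a principle as an input (Carlini, Picarelli, & Silva, 2025).

We keep the reduction and simplify the comparison principle. Its difficulty lies at the boundary. In the doubling of variables of Crandall and Lions (1983), one of the two points must be pushed into the domain, as in Soner (1986), and this normally requires continuity along an interior cone. Established remedies are to prove a cone property separately (see Katsoulakis, 1994; Barles & Rouy, 1998), or to treat the inward controls as an oblique boundary condition and build a test function for it (Ishii & Koike, 1996). We use Soner's shift and, like Ishii and Koike, the gradient bound given by the inward controls. But we also maximize over the length of the shift. One derivative in this extra variable then replaces the cone property, while the penalty remains a simple square. This is the one device of the paper for which we know no earlier source.

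*Section 2* describes the control problem, and *Section 3* defines viscosity solutions.

*Section 4* states the convergence of approximation schemes (proved in Appendix A).

*Section 5* states the main theorem (proved in Appendix B, which can be read on its own).

## 2. The control problem

Let $O\subset\mathbb R^d$ be a bounded open set with $C^2$ boundary and outward normal $\vec n$. Let $U$ be a compact control space, $\gamma\in(0,1)$ and $\lambda=-\ln\gamma$. The state dynamics $f(x,u)$ and the reinforcements $r(x,u)$ and $R(x)$ are continuous, and $f$ is Lipschitzian in $x$, uniformly in $u$. We extend them to all $x\in\mathbb R^d$ as bounded functions with the same properties.

A measurable control $u(\cdot)$ and an initial state $x\in\bar O$ determine a trajectory $\dot x=f(x,u)$, with exit time $\tau$ from $\bar O$. The **value function** is the bounded function

$$V(x)=\sup_{u(\cdot)}J(x;u),\qquad J(x;u)=\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau)),$$

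the last term being zero if $\tau=\infty$. The Hamilton-Jacobi-Bellman equation is

$$\lambda V=G(x,DV),\qquad G(x,p)=\max_{u\in U}\,[\,p\cdot f(x,u)+r(x,u)\,].$$

Hypothesis (9) of Munos (2000) can be written

$$\min_{u} f(x,u)\cdot\vec n(x)\neq0\quad\text{and}\quad\max_{u} f(x,u)\cdot\vec n(x)\neq0\qquad\text{for all }x\in\partial O.\tag{1}$$

It divides $\partial O$ into three parts:

- $\Gamma_{\rm in}$, where both numbers are negative;
- $\Gamma_{\rm out}$, where both are positive;
- $\Gamma_{\rm mix}$, where their signs differ.

The parts are disjoint and relatively open, so each is compact.

## 3. Viscosity solutions

The boundary condition is understood in the relaxed sense of Barles and Perthame (1988) and Ishii (1989).

*Definition 1.* In what follows, $\varphi$ is any function of class $C^1$ near $x\in\bar O$, and extrema are relative to $\bar O$.

- A bounded upper semi-continuous function $z$ on $\bar O$ is a *sub-solution* if, whenever $z-\varphi$ has a local maximum at $x$, either $\lambda z(x)\le G(x,D\varphi(x))$, or $x\in\partial O$ and $z(x)\le R(x)$.
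- A bounded lower semi-continuous function $w$ on $\bar O$ is a *super-solution* if, whenever $w-\varphi$ has a local minimum at $x$, either $\lambda w(x)\ge G(x,D\varphi(x))$, or $x\in\partial O$ and $w(x)\ge R(x)$.

*Remark.* To verify that $z$ is a sub-solution, it suffices to consider $\varphi\in C^1(\mathbb R^d)$ with $\varphi(x)=z(x)$ and $\varphi>z$ elsewhere on $\bar O$. Indeed, we can add a constant and $|\cdot-x|^2$ to $\varphi$, then use a cutoff to join it to a constant larger than $\sup z$. We say that such a $\varphi$ *touches $z$ strictly from above*. The symmetric statement holds for super-solutions.

## 4. Convergent approximation schemes

### 4.1. The convergence theorem

Let $X^\delta=\Sigma^\delta\cup\partial\Sigma^\delta$ be a finite set, divided into interior and boundary states. A scheme $F^\delta$ maps functions on $X^\delta$ to functions on $\Sigma^\delta$. We denote by $V^\delta$ a solution of

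$$V^\delta=F^\delta[V^\delta]\ \text{ on }\Sigma^\delta,\qquad V^\delta=R\ \text{ on }\partial\Sigma^\delta.$$

The scheme is *convergent* if $V^\delta(\xi)\to V(x)$ as $\delta\downarrow0$ and $\xi\to x$, uniformly for $x$ in any compact $\Omega\subset O$. In particular, we then have

$$\sup_{\Omega\cap X^\delta}|V^\delta-V|\to0\quad\text{as }\delta\downarrow0.\tag{2}$$

In this section the grids discretize the domain: $\Sigma^\delta\to\bar O$ and $\partial\Sigma^\delta\to\partial O$ in the Hausdorff distance. The conditions on the scheme are (27)–(31) of Munos (2000):

- *Monotonicity:* $\varphi_1\le\varphi_2$ implies $F^\delta[\varphi_1]\le F^\delta[\varphi_2]$.
- *Addition of constants:* $F^\delta[\varphi+c]=F^\delta[\varphi]+c\,(1+O(\delta))$, with a uniform $O(\delta)$.
- *Stability:* the solutions $V^\delta$ exist and are bounded independently of $\delta$.
- *Consistency:* there is $\kappa>0$ with the following property. Let $\varphi\in C^1(\mathbb R^d)$, $x\in\bar O$ and $H=\lambda\varphi(x)-G(x,D\varphi(x))$. As $\delta\downarrow0$ and $\Sigma^\delta\ni\xi\to x$, the quotient $(\varphi-F^\delta[\varphi])(\xi)/\delta$ has lower limit at least $\kappa H$ if $H\ge0$, and upper limit at most $\kappa H$ if $H\le0$.

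**Theorem 1** (*Convergence of the scheme*). *Under* (1) *and these four conditions, $F^\delta$ is convergent.*

### 4.2. Outline of the proof

The upper limits of $V^\delta$ and of $V$ are sub-solutions, and their lower limits are super-solutions. Every sub-solution lies below every super-solution in $O$, so the four functions agree there. The details are in Appendix A.

### 4.3. Finite element and finite difference schemes

Let $U^\delta$ be finite sets that increase to a dense subset of $U$ as $\delta\downarrow0$. For $\delta\le1$, consider

$$F^\delta[\varphi](\xi)=\max_{u\in U^\delta}\Big\{\gamma^{\tau}\sum_{\xi'}p(\xi'\mid\xi,u)\,\varphi(\xi')+\tau\, r(\xi,u)\Big\}.\tag{3}$$

Here $\tau=\tau(\xi,u)\in[k_1\delta,k_2\delta]$ with $k_1>0$, and $p(\cdot\mid\xi,u)$ is a probability on states within $O(\delta)$ of $\xi$, with mean $\xi+\tau f(\xi,u)$. The finite element scheme of Munos (2000) has this form, and so does the finite difference scheme when $f$ does not vanish.

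**Corollary 1.** *Under* (1), *the scheme* (3) *is convergent.*

**Proof:** The first two conditions are immediate. With the boundary values fixed, (3) is a contraction. It preserves the bound $|\varphi|\le M$ if $M\ge\sup|R|$ and $(1-\gamma^\tau)M\ge\tau\sup|r|$ for all $\tau\in(0,k_2]$, which gives stability. Finally, Taylor's formula gives, as $\delta\downarrow0$ and $\xi\to x$,

$$\frac{(F^\delta[\varphi]-\varphi)(\xi)}{\delta}=\max_{u\in U^\delta}\frac\tau\delta\,\big[D\varphi(x)\cdot f(x,u)+r(x,u)-\lambda\varphi(x)\big]+o(1).$$

The maximum of the bracket over $U^\delta$ tends to $-H$, so consistency holds with $\kappa=k_1$. □

## 5. Convergence of reinforcement learning algorithms

### 5.1. The main theorem

At stage $n$, an algorithm updates some of the values $V_n^\delta(\xi)$, $\xi\in X^\delta$, and keeps the others. The initial values are arbitrary. Put

$$E_n^\delta=\max_{\xi\in X^\delta}|V_n^\delta(\xi)-V^\delta(\xi)|.$$

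**Theorem 2** (*Convergence of RL algorithms*; Munos, 2000, Theorem 6). *Let $F^\delta$ be a convergent scheme. Suppose that each interior state is updated infinitely often and each boundary state at least once. Suppose also that a state $\xi$ updated at stage $n$ satisfies*

$$|V_{n+1}^\delta(\xi)-V^\delta(\xi)|\le(1-k\delta)E_n^\delta+e(\delta)\,\delta\qquad\text{if }\xi\in\Sigma^\delta,\tag{4}$$

$$|V_{n+1}^\delta(\xi)-R(\xi)|\le k_R\,\delta\qquad\text{if }\xi\in\partial\Sigma^\delta,\tag{5}$$

*where $k,k_R>0$ and $e(\delta)\to0$ as $\delta\downarrow0$. Then, for $\delta\le1/k$,*

$$\limsup_{n\to\infty}E_n^\delta\le\beta(\delta):=\max\{e(\delta)/k,\ k_R\,\delta\}.\tag{6}$$

*Consequently, for every compact $\Omega\subset O$ and every $\varepsilon>0$, there is $\Delta>0$ such that for each $\delta\le\Delta$ there is $N$ with*

$$\sup_{\xi\in\Omega\cap X^\delta}|V_n^\delta(\xi)-V(\xi)|\le\varepsilon\qquad\text{for all }n\ge N.$$

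### 5.2. Outline of the proof

The error need not contract, but its excess over $\beta(\delta)$ does. The proof, in Appendix B, uses only the finiteness of $X^\delta$, the assumptions on the updates, and (2). It therefore applies to every convergent scheme, without the regularity assumptions of Section 2 or the grid assumptions of Section 4.

*Remark.* For $e(\delta)\ge0$, the bound (6) is optimal. The constant sequence equal to $V^\delta+e(\delta)/k$ on $\Sigma^\delta$ and to $R+k_R\delta$ on $\partial\Sigma^\delta$ satisfies (4) and (5), and its error is $\beta(\delta)$.

## 6. Conclusion

Two observations shorten the path from the control problem to the convergence of RL algorithms. A weak contraction toward $V^\delta$ is an ordinary contraction toward a ball around $V^\delta$. And the boundary regularity normally needed to compare discontinuous solutions becomes unnecessary once the penalization scale is optimized. The continuity of $V$ in $O$, which the original argument quotes, comes out as a consequence.

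## Appendix A: Proof of Theorem 1

Lemmas 1–3 are standard (see Barles & Souganidis, 1991; Barles, 1994), and their proofs are included for completeness. The new argument is the proof of Lemma 4.

### A.1. The limit functions are sub- and super-solutions

For $x\in\bar O$, with $\xi\in X^\delta$ and $y\in\bar O$ (the choice $y=x$ included), define

$$V_{\sup}(x)=\limsup_{\delta\downarrow0,\ \xi\to x}V^\delta(\xi),\qquad V^*(x)=\limsup_{y\to x}V(y).$$

These functions are bounded and upper semi-continuous. Define $V_{\inf}$ and $V_*$ likewise with lower limits.

**Lemma 1.** *$V_{\sup}$ is a sub-solution and $V_{\inf}$ is a super-solution.*

**Proof:** Let $\varphi$ touch $V_{\sup}$ strictly from above at $x$. Take a sequence $\delta\downarrow0$ along which the upper limit $V_{\sup}(x)$ is realized. Let $c_\delta$ be the maximum of $V^\delta-\varphi$ on $X^\delta$, attained at $\xi_\delta$. Then $\liminf c_\delta\ge0$, so $V_{\sup}\ge\varphi$ at every cluster point of $(\xi_\delta)$. Hence $\xi_\delta\to x$ and $c_\delta\to0$.

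If $\xi_\delta\in\partial\Sigma^\delta$ infinitely often, then $x\in\partial O$ and $V_{\sup}(x)=R(x)$. Otherwise, for small $\delta$,

$$\varphi(\xi_\delta)+c_\delta=F^\delta[V^\delta](\xi_\delta)\le F^\delta[\varphi+c_\delta](\xi_\delta)=F^\delta[\varphi](\xi_\delta)+c_\delta+o(\delta),$$

and consistency excludes $\lambda\varphi(x)>G(x,D\varphi(x))$. The proof for $V_{\inf}$ is symmetric. □

**Lemma 2.** *$V^*$ is a sub-solution and $V_*$ is a super-solution.*

**Proof:** Let $\varphi$ touch $V^*$ strictly from above (respectively, $V_*$ from below) at $x$. Choose $x_j\to x$ with $V(x_j)\to\varphi(x)$, and positive $h_j\to0$ with $V(x_j)-\varphi(x_j)=o(h_j)$. In the first case, take controls $u_j$ with $J(x_j;u_j)\ge V(x_j)-h_j^2$. In the second, let $u_j$ be a constant control attaining $G(x,D\varphi(x))$. Let $y_j(t)$ be the trajectories and $\tau_j$ their exit times.

If $\tau_j\le h_j$ along a subsequence, then $x\in\partial O$ and $J(x_j;u_j)\to R(x)$ along it. Thus $V^*(x)=R(x)$ (respectively, $V_*(x)\ge R(x)$).

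Otherwise, for large $j$, the chain rule gives

$$\begin{aligned}I_j&:=\int_0^{h_j}\gamma^t r(y_j,u_j)\,dt+\gamma^{h_j}\varphi(y_j(h_j))-\varphi(x_j)\\&=\int_0^{h_j}\big[D\varphi(x)\cdot f(x,u_j)+r(x,u_j)-\lambda\varphi(x)\big]\,dt+o(h_j).\end{aligned}$$

In the first case, splitting $J$ at time $h_j$ and using $V\le\varphi$ gives $I_j\ge o(h_j)$. Hence $\lambda\varphi(x)\le G(x,D\varphi(x))$. In the second, following $u_j$ until $h_j$, optimizing afterwards and using $V\ge\varphi$ gives $I_j\le V(x_j)-\varphi(x_j)=o(h_j)$. Hence $\lambda\varphi(x)\ge G(x,D\varphi(x))$. □

### A.2. Boundary values

**Lemma 3.** *A super-solution $w$ satisfies $w\ge R$ on $\Gamma_{\rm out}\cup\Gamma_{\rm mix}$. A sub-solution $z$ satisfies $z\le R$ on $\Gamma_{\rm out}$.*

**Proof:** Fix, here and below, a function $\rho\in C^1(\mathbb R^d)$ that is positive in $O$, with $\rho=0$ and $D\rho=-\vec n$ on $\partial O$. For $a\in\partial O$, put $\pi(x)=|x-a|^2+\rho(x)$.

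Let $a\in\Gamma_{\rm out}\cup\Gamma_{\rm mix}$, and let $x_j$ minimize $w+j\pi$ on $\bar O$. Then $x_j\to a$ and $w(x_j)\le w(a)$. Since $-D\pi(x_j)\to\vec n(a)$ and some control points outward, $G(x_j,-jD\pi(x_j))\to+\infty$. For large $j$, Definition 1 thus forces $R(x_j)\le w(x_j)\le w(a)$. So $R(a)\le w(a)$.

For $a\in\Gamma_{\rm out}$, let $x_j$ maximize $z-j\pi$. All controls point outward, so $G(x_j,jD\pi(x_j))\to-\infty$. Hence $z(a)\le z(x_j)\le R(x_j)\to R(a)$. □

### A.3. The comparison principle

**Lemma 4.** *If $z$ is a sub-solution and $w$ a super-solution, then $z\le w$ in $O$.*

**Proof:** Suppose that $m=z(x_0)-w(x_0)>0$ at some $x_0\in O$, and put $K=\sup z-\inf w$. We use two parameters $\theta,\varepsilon>0$. Constants $C$ depend on neither.

*A barrier and an inward field.* Let $\chi\ge0$ be a smooth cutoff, equal to $1$ near $\Gamma_{\rm in}$ and to $0$ near $x_0$ and the rest of $\partial O$. Put $\psi=\chi/\rho$ on $\bar O\setminus\Gamma_{\rm in}$, with $\psi=0$ wherever $\chi=0$. Then $\psi\to\infty$ at $\Gamma_{\rm in}$. Moreover $D\psi\cdot f\le C$ for all controls, because $D\rho\cdot f>0$ near $\Gamma_{\rm in}$.

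Near each point of $\Gamma_{\rm mix}$, some constant control $v$ satisfies $D\rho\cdot f(\cdot,v)>0$. By compactness, there is a finite sum $b=\sum_i\chi_i f(\cdot,v_i)$ with $D\rho\cdot b\ge2$ on $\Gamma_{\rm mix}$, where the $\chi_i\ge0$ are smooth bump functions vanishing near $x_0$. This field is Lipschitzian, and by the definition of $G$,

$$p\cdot b(y)\le C\quad\text{whenever}\quad G(y,p)\le\lambda\sup w.\tag{A.1}$$

Mollifying $b$ gives smooth fields $b_\varepsilon$ with $|b_\varepsilon-b|\le C\varepsilon$, $|b_\varepsilon|+|Db_\varepsilon|\le C$, and $b_\varepsilon(x_0)=0$ for small $\varepsilon$.

*The maximization.* For $x\in\bar O\setminus\Gamma_{\rm in}$, $y\in\bar O$ and $s\ge\varepsilon$, let

$$\Phi(x,y,s)=z(x)-w(y)-K|q|^2-\theta\psi(x)-\theta\ln\frac s\varepsilon,\qquad q=\frac{y-x}{s}-b_\varepsilon(x).$$

This function is upper semi-continuous and tends to $-\infty$ as $x\to\Gamma_{\rm in}$ or $s\to\infty$. It therefore has a maximum point, denoted $(x,y,s)$ from now on. Since $\Phi(x_0,x_0,\varepsilon)=m$,

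$$z(x)-w(y)\ge m,\qquad|q|\le1,\qquad|y-x|\le Cs,\qquad\psi(x)\le K/\theta,\qquad s\le\varepsilon e^{K/\theta}.$$

Fix $\theta$ and let $\varepsilon\downarrow0$. Then $s\to0$ and, along a subsequence, $x$ and $y$ tend to a common point $a\in\bar O\setminus\Gamma_{\rm in}$.

*The boundary alternatives of Definition 1 fail for small $\varepsilon$.* This is clear if $a\in O$. By semi-continuity $z(a)-w(a)\ge m$, so Lemma 3 excludes $a\in\Gamma_{\rm out}$. If $a\in\Gamma_{\rm mix}$, then $y\in O$, because

$$\rho(y)=\rho(x)+s\,\big[D\rho(a)\cdot(b(a)+q)+o(1)\big]\ge s\,(1+o(1))>0.$$

In that case Lemma 3 also gives $z(x)\ge m+w(y)\ge m+R(a)-o(1)>R(x)$.

We may thus vary $y$ and $x$ separately in $\Phi$ and apply Definition 1. With $p=-2Kq/s$, we obtain

$$\lambda w(y)\ge G(y,p),\tag{A.2}$$

$$\lambda z(x)\le G\big(x,\ p-2K\,Db_\varepsilon(x)^{T}q+\theta D\psi(x)\big)\le G(x,p)+C|q|+C\theta.$$

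The regularity of $f$ and $r$ gives $G(x,p)-G(y,p)\le C|p|\,|x-y|+o(1)\le C|q|+o(1)$. Subtracting,

$$\lambda m\le C\,(|q|+\theta)+o(1).\tag{A.3}$$

*The scale variable makes $q$ small.* Increasing $s$ cannot increase $\Phi$, so

$$0\ge s\,\partial_s\Phi=2K\,q\cdot(q+b_\varepsilon(x))-\theta.$$

By (A.1) and (A.2), $p\cdot b(y)\le C$. Therefore

$$2K|q|^2\le\theta+s\,p\cdot b_\varepsilon(x)\le\theta+s\,p\cdot b(y)+2K\,|b_\varepsilon(x)-b(y)|\le\theta+Cs.$$

Inserting this in (A.3) and letting $\varepsilon\downarrow0$ gives $\lambda m\le C(\sqrt\theta+\theta)$, which is false for small $\theta$. □

### A.4. Proof of Theorem 1

**Proof:** By Lemmas 1, 2 and 4,

$$V_{\sup}\le V_*\le V\le V^*\le V_{\inf}\le V_{\sup}\qquad\text{in }O.$$

So $V$ is continuous in $O$, and $V^\delta(\xi)\to V(x)$ as $\delta\downarrow0$ and $\xi\to x\in O$.

If this were not uniform on a compact $\Omega\subset O$, there would be $\delta_j\to0$, $x_j\in\Omega$ and $\xi_j\in X^{\delta_j}$ with $|\xi_j-x_j|\to0$ and $|V^{\delta_j}(\xi_j)-V(x_j)|$ bounded away from zero. Along a subsequence $x_j\to x\in\Omega$, and both terms tend to $V(x)$, a contradiction. □

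## Appendix B: Proof of Theorem 2

**Proof:** Fix $\delta\le1/k$ and write $\beta=\beta(\delta)$. Call $\big(|V_n^\delta(\xi)-V^\delta(\xi)|-\beta\big)^+$ the *excess* of $\xi$ at stage $n$, and let $D_n$ be the largest excess. The right side of (4) is at most

$$(1-k\delta)(\beta+D_n)+k\delta\beta=\beta+(1-k\delta)D_n.$$

So an interior update leaves an excess of at most $(1-k\delta)D_n$, and by (5) a boundary update leaves none. Hence $D_n$ is non-increasing, with a limit $D\ge0$. For any $n$, a stage comes at which every interior state has been updated since $n$ and every boundary state has been updated at least once. This gives $D\le(1-k\delta)D_n$. Letting $n\to\infty$ yields $D=0$, which is (6).

Consequently,

$$\limsup_{n\to\infty}\ \sup_{\Omega\cap X^\delta}|V_n^\delta-V|\le\beta(\delta)+\sup_{\Omega\cap X^\delta}|V^\delta-V|.$$

By (2) and $\beta(\delta)\to0$, the right side is less than $\varepsilon$ for all sufficiently small $\delta$. □
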